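# Instance-Optimal Label Cost in PAC Labeling and Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees on AI-generated labels and on prediction sets are paid for with expert labels. Existing theory compares a stopping rule with the best fixed number of uniformly sampled labels. We find the optimal cost over *all* procedures, including those that choose adaptively which examples to label.

Consider probably approximately correct (PAC) labeling of $n$ items at a fixed error level that the AI misses on its own. Let the failure probability be $\delta\in[e^{-\sqrt n},1/10]$ and let $L=\log(1/\delta)$. Suppose that errors are independent, with probabilities that increase with the AI's uncertainty. We give an explicit function $\Gamma$ of these probabilities such that the optimal excess cost over an oracle is $(1\pm O(L^{-1/4}))\Gamma\pm O(\sqrt{nL})$. If the probabilities are bounded away from one, the excess is also $\Theta(\Gamma+\sqrt{nL})$, which ranges from $\sqrt{nL}$ to $(n^2L)^{1/3}$. The lower bound holds even for procedures that know the probabilities. The upper bound is attained by one algorithm that does not know them, and it extends through isotonic regression to fixed datasets with no independence or monotonicity.

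For conformal prediction with covariate-dependent label acquisition, we find the exact leading constant of the optimal excess cost as $n\to\infty$ and $\delta\to0$ in the same range. This holds at every distribution whose miscoverage and set-size curves have nonzero derivatives at the target threshold.

## 1. Introduction

PAC labeling (Candès et al., 2025) sends some of $n$ items to an expert and keeps an AI's label on the rest. It promises that, with probability $1-\delta$, at most $\alpha n$ errors remain. Training-conditional conformal prediction (Vovk, 2012) makes a similar promise about the miscoverage of prediction sets. Both face the same tradeoff: labels spent on estimation shrink a safety margin that must otherwise be paid for later.

Ilyas et al. (2026) turned this tradeoff into a cost minimization problem. Under a monotonicity assumption, their stopping rule has regret $\tilde O(n^{2/3})$ against the best fixed size of a uniformly sampled calibration set. They left covariate-dependent acquisition open. Behind that problem lies a more basic question: *what is the least that any procedure can pay for the guarantee on a given instance?* Their theorem has no lower bound, and its benchmark typically exceeds the oracle cost by order $n^{2/3}$ itself.

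We answer this question with a formula. A queried label does two jobs: it may repair an error, and it gives evidence about the errors that remain. If the oracle queries the items whose error probability exceeds $\theta$, then auditing an item with error probability $p<\theta$ wastes only a fraction $1-p/\theta$ of a query. The optimal audit rate turns out to be proportional to $\sqrt{p(1-p)/(\theta-p)}$. Knowing the error probabilities in advance does not lower the leading excess cost, because that cost comes from certifying them.

**Contributions and roadmap.** Throughout, $\alpha$ is fixed and $e^{-\sqrt n}\le\delta\le1/10$.

1. In Section 3, we define the price of certification $\Gamma_L(p)$ for any error probabilities $p$ under which the AI misses the target.
2. In Section 4, we give a distribution-free algorithm. When errors are independent and $p$ increases with uncertainty, it pays this price up to relative error $O(L^{-1/4})$ and additive error $O(\sqrt{nL})$. On a fixed dataset, the isotonic regression of the errors replaces $p$.
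3. In Section 5, we analyze the algorithm. We also prove a matching lower bound for all adaptive procedures, at every such $p$, under independent errors.
4. In Section 6, we solve the conformal acquisition problem to leading order as $\delta\to0$, under a local differentiability condition.

## 2. Related Work

**Label cost of distribution-free guarantees.** The closest work is Ilyas et al. (2026), whose cost model we use. Candès et al. (2025) allow nonuniform sampling weights, and Zeng et al. (2026) combine several annotators. Neither determines the optimal cost over sampling designs. Lewis et al. (2021) study the balance between sample size and overshoot in technology-assisted review. Anthony and Salehzadeh Nobari (2026) prove a lower bound for adaptive audits of a fixed excluded pool. Wu and Rus (2026) find the optimal time to certify a fixed policy. In our problem, the audit and the policy being certified are chosen together. The exponent $2/3$ is familiar from label-efficient online prediction (Cesa-Bianchi et al., 2005; Skalse et al., 2026).

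**Active inference.** Sampling in proportion to standard deviation over the square root of cost is classical (Neyman, 1934; Cochran, 1977). Related allocations underlie active inference (Zrnic and Candès, 2024; Ma and Candès, 2026). Our certificates are betting bounds (Waudby-Smith and Ramdas, 2024) with importance weights and control variates, as in Shekhar et al. (2023) and Xu et al. (2024). The latter optimize a bound on the betting growth rate under a given label budget. We optimize total cost and prove optimality among all valid procedures. Planning on blocks of doubling size comes from online linear programming (Agrawal et al., 2014), and our lower bounds use change of measure in the style of Lai and Robbins (1985).

## 3. Problem Formulation

Fix $\alpha\in(0,1)$ and put $k=\alpha n$ and $L=\log(1/\delta)$, where $e^{-\sqrt n}\le\delta\le1/10$. In Sections 3–5, the constants $C,c>0$ depend only on $\alpha$ unless stated otherwise.

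### 3.1. PAC Labeling with Adaptive Queries

Index the items in order of increasing uncertainty. Let $z_i=1$ if the AI's label for item $i$ is wrong, and $z_i=0$ otherwise. A *procedure* queries items one at a time, using past answers and private randomness, and stops when it chooses. A query reveals $z_i$ and repairs the label. Items outside the final queried set $Q$ keep the AI's label.

**Definition 3.1** (Validity). A procedure is *valid* if $\Pr(\sum_{i\notin Q}z_i>k)\le\delta$ for every $z\in\{0,1\}^n$.

A *profile* is a vector $p\in[0,1]^n$. We write $z\sim p$ when the $z_i$ are independent Bernoulli$(p_i)$ variables. Conditionally on the uncertainty scores, Assumption 6.1 of Ilyas et al. says that $z\sim p$ for a nondecreasing $p$. A profile is *nontrivial* if $\sum_ip_i\ge k$. An oracle that knows $p$ and controls only the expected error pays

$$\mathrm{OPT}(p)=\min\Big\{\sum_i\pi_i:\ \pi\in[0,1]^n,\ \sum_i(1-\pi_i)p_i\le k\Big\}.$$

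**Definition 3.2** (Regret). For $z\sim p$, let $\mathrm{Reg}(p)=\mathbb E(|Q|-\mathrm{OPT}(p))_+$.

The positive part denies credit for failing on purpose with probability almost $\delta$. For valid procedures, removing it changes the regret by at most $2\delta n+1/\alpha$ (Appendix A.4).

### 3.2. The Price of Certification

For $\theta>0$, put $v_i=p_i(1-p_i)$, $a_i=(\theta-p_i)_+$, and

$$H_\theta=\sum_i\min\{p_i,\theta\}-k,\qquad S_\theta=\sum_i\sqrt{v_ia_i}.$$

Comparing terms item by item shows that, for all $\pi\in[0,1]^n$,

$$\theta\sum_i\pi_i\ \ge\ H_\theta+\sum_ia_i\pi_i+\Big(k-\sum_i(1-\pi_i)p_i\Big),\tag{1}$$

with equality if $\pi_i=1$ whenever $p_i>\theta$. The middle term is the *waste* of the audit, and the last is the *slack*.

The oracle queries the largest $p_i$ first. For nontrivial $p$, let $\theta^*$ be the largest $p_i$ that it does not fully query. Then $\theta^*\in[\alpha,1]$ and $\mathrm{OPT}=H_{\theta^*}/\theta^*=\max_\theta H_\theta/\theta$.

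We will see that an audit with waste $m$ needs slack about $S_\theta\sqrt{2L/m}$. Since

$$\inf_{m>0}\big\{m+S\sqrt{2L/m}\big\}=3(LS^2/2)^{1/3},\tag{2}$$

this suggests the following definition.

**Definition 3.3** (Price of certification). For a nontrivial profile,

$$\mathcal C_L(p)=\max_{\alpha/2\le\theta\le2}\frac{H_\theta+3(LS_\theta^2/2)^{1/3}}{\theta},\qquad \Gamma_L(p)=\mathcal C_L(p)-\mathrm{OPT}(p).$$

Note that $0\le\Gamma_L(p)\le C(n^2L)^{1/3}$.

## 4. An Instance-Optimal Algorithm

### 4.1. Planning an Audit

Let $\ell_{\max}=\alpha^2n/100$. For a profile $f$ and $0<\ell\le\ell_{\max}$, define

$$b=\sqrt{\ell/n},\qquad V=8n+\sum_i\frac{f_i(1-f_i)}{\pi_i},\qquad W=\sqrt{2\ell V},$$

$$P_\ell(f)=\min\Big\{\sum_i\pi_i:\ \pi\in[b,1]^n,\ \sum_i(1-\pi_i)f_i+W\le k\Big\}.$$

A *plan* for $(f,\ell)$ is an optimal $\pi$ that is constant on the level sets of $f$. We call $W$ its *width*.

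### 4.2. Design of the Algorithm

Let $\mathrm{iso}(x)$ be the least-squares nondecreasing fit to $x$, and let $\|x\|=\max_j|\sum_{i\le j}x_i|$. The algorithm processes random blocks of growing size. The audit that certifies one block also supplies the estimate used to plan the next.

**Algorithm 1** Plan, Audit, Repair

**Input:** the ordered items, $\alpha$, $\delta$. The constants $n_0$ and $L_0\ge4$ depend only on $\alpha$.

1. If $n<n_0$, query everything and stop. Replace $L$ by $\max\{L,L_0\}$.
2. Set $\rho_0=1-L^{-1/2}$ and $\rho_j=2^{-j}L^{-1/2}$ for $j\ge1$. Set $L_j=L+j+1$ and $\ell_j=L_j/\rho_j$. Let $J$ be the largest index with $\ell_J\le\ell_{\max}$.
3. Independently assign each item to at most one block, choosing $I_j$ with probability $\rho_j$ for $0\le j\le J$. Query all unassigned items. Set $\tilde z=0$.
4. For $j=J,J-1,\dots,0$:
   - *Plan.* Let $f=\mathrm{iso}(\tilde z)$, take a plan $\pi$ for $(f,\ell_j)$, and set $\lambda=\sqrt{2\ell_j/V}$.
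   - *Audit.* For $i\in I_j$, draw independent $\xi_i\sim\mathrm{Bernoulli}(\pi_i)$ and query $i$ if $\xi_i=1$. With $D_i=\xi_i(z_i-f_i)/\pi_i$, set
$$U_j=\sum_{i\in I_j}\Big[f_i-\tfrac1\lambda\log(1-\lambda D_i)-\xi_iz_i\Big]+\frac{L_j}{\lambda}.$$
   - *Update.* Let $\hat z_i=\mathbf 1\{i\in I_j\}(f_i+D_i)/\rho_j$. Choose $\tilde z\in[0,1]^n$ to minimize $\|\tilde z-\hat z\|$.
5. *Repair.* Let $U=\sum_jU_j$. Query the remaining items in uniformly random order until at least $U-k$ further errors are found or no items remain.

**Theorem 4.1** (Validity). *Algorithm 1 is valid.*

**Theorem 4.2** (Main Theorem). *Let $p$ be a nontrivial profile.*

*(a) If $p$ is nondecreasing, then on every fixed dataset $z$, Algorithm 1 satisfies*

$$\mathbb E\big(|Q|-\mathcal C_L(p)\big)_+\le C\big(L^{-1/4}\Gamma_L(p)+\sqrt{nL}+\|\mathrm{iso}(z)-p\|\big).$$

*In particular, $\mathrm{Reg}(p)\le(1+CL^{-1/4})\Gamma_L(p)+C\sqrt{nL}$.*

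*(b) Every valid procedure, even one designed for $p$, satisfies*

$$\mathrm{Reg}(p)\ge(1-CL^{-1/4})\Gamma_L(p)-C\sqrt{nL}.$$

*(c) If $\max_ip_i\le p_{\max}<1$ and $n$ is large enough in terms of $(\alpha,p_{\max})$, every valid procedure satisfies $\mathrm{Reg}(p)\ge c(\Gamma_L(p)+\sqrt{nL})$, with $c=c(\alpha,p_{\max})$.*

*Parts (b) and (c) need validity only under the laws $z\sim q$ in which $q_i$ is an increasing function of $p_i$.*

Thus, at every nontrivial nondecreasing profile bounded away from one, Algorithm 1 is within a constant factor of the best procedure for that profile. If also $\delta\to0$ and $\Gamma_L\gg\sqrt{nL}$, the factor tends to one. The last sentence of the theorem shows that trusting the monotonicity assumption would not lower the cost.

**Fixed datasets.** If $\sum_iz_i\ge k$, take $p=\mathrm{iso}(z)$ in (a). This gives a bound with no assumption on the uncertainty scores. Its oracle term $\mathrm{OPT}(\mathrm{iso}(z))$ is at most the cost of the best threshold in hindsight. Part (b) matches the bound on datasets resampled from $\mathrm{iso}(z)$.

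**The i.i.d. model.** Let $p_i$ be the sorted values of $n$ i.i.d. copies of a variable $P\in[0,1]$ with $\mathbb EP>\alpha$. Suppose that $(\mathbb E\min\{P,\theta\}-\alpha)/\theta$ has a unique maximizer $\theta_0$. Then almost surely

$$\frac{\Gamma_L(p)}{(n^2L)^{1/3}}\to\frac{3}{2^{1/3}\theta_0}\Big(\mathbb E\sqrt{P(1-P)(\theta_0-P)_+}\Big)^{2/3}.$$

Indeed, $\Gamma_L$ lies between the values of $3(LS_\theta^2/2)^{1/3}/\theta$ at $\theta^*$ and at the maximizer in Definition 3.3. Both points converge to $\theta_0$ by the uniform law of large numbers.

**A polynomial saving.** Let $\alpha=1/8$, and let half the $p_i$ be $0$ and half be $1/2$. Then $S_\theta=0$ for $\theta\le1/2$. For $\theta=1/2+t$, the objective in Definition 3.3 exceeds $\mathrm{OPT}$ by $[3(Ln^2t/32)^{1/3}-nt/4]/\theta=O(\sqrt{nL})$. The optimal regret is therefore $\Theta(\sqrt{nL})$. In contrast, $m$ uniform labels with a Hoeffding bonus incur regret of order $m+n\sqrt{L/m}\gtrsim(n^2L)^{1/3}$.

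## 5. Analysis

Full proofs are in Appendix A.

### 5.1. Structure of the Plan

**Lemma 5.1** (Shape and duality). *Let $0<\ell\le\ell_{\max}$. For every nondecreasing profile $p$, a plan exists, and every plan is unimodal in $i$. If $p$ is also nontrivial, then $\mathcal C_\ell(p)\le P_\ell(p)\le\mathcal C_\ell(p)+C\sqrt{n\ell}$.*

Unimodality allows summation by parts. As a result, planning requires accurate cumulative error counts and not accurate individual probabilities.

**Lemma 5.2** (Stability). *Let $p$ and $f$ be nondecreasing profiles, with $p$ nontrivial. Let $d=\|f-p\|$ and $0<h\le\ell\le\ell_{\max}$. Every plan for $(f,\ell)$ satisfies*

$$P_\ell(f)\le\mathcal C_h(p)+C\big[(\sqrt{\ell/h}-1)\Gamma_h(p)+\sqrt{n\ell}+d\big],$$

$$W\le C\big[\sqrt{\ell/h}\,\Gamma_h(p)+\sqrt{n\ell}+d\big].$$

Taking $f=p$ and using Lemma 5.1 gives

$$\Gamma_\ell(p)\le\big[1+C(\sqrt{\ell/h}-1)\big]\Gamma_h(p)+C\sqrt{n\ell}.\tag{3}$$

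All quantities here are invariant under permutations, so (3) holds for every nontrivial profile.

### 5.2. The Upper Bound

*Proof sketch of Theorem 4.2(a).* An audit of width $W$ estimates every cumulative error count to within about $W/\sqrt L$. By Lemma 5.2, an estimation error $d$ increases the next width by only $O(d)$. For large $L$ the errors therefore contract from block to block. The early blocks contain an $L^{-1/2}$ fraction of the items and contribute an $O(L^{-1/4})$ fraction of the regret. The last block is planned almost as well as if $p$ were known. $\square$

### 5.3. The Lower Bound

A *transcript* consists of a procedure's private randomness, queries and answers. The next lemma is a standard change of measure.

**Lemma 5.3.** *Let the labels be independent, with laws $P_i$ under $\Pr$ and $P_i'$ under $\Pr'$. Suppose $dP_i'/dP_i=1+\phi_i$ with $|\phi_i|\le u\le1/2$, and put $\mathcal I=\sum_{i\in Q}\mathbb E_{P_i}\phi_i^2$. For every event $E$ determined by the transcript and all $h,\omega>0$,*

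$$\Pr\big(E,\ \mathcal I\le2(1-u)h\big)\le e^{h+\omega}\Pr{}'(E)+4h/\omega^2.$$

We raise each $p_i$ by about $t\sqrt{v_ia_i}$. A query then yields information in proportion to its waste $a_i$, so no choice of items is better than another. A procedure with waste $m$ cannot detect $t\approx\sqrt{2L/m}$ and must leave slack about $tS_\theta$. The waste is random, so we use a grid of values of $t$.

**Proposition 5.4.** *Let $p$ be nontrivial, $z\sim p$, $0<h\le L$ and $\omega>0$. Let $N\ge1$ be an integer and $h'=12^{-1/N}h$. Every valid procedure satisfies*

$$\Pr\big(|Q|<\mathcal C_{h'}(p)-C\sqrt{nL}\big)\le2\delta+N\big(2\delta e^{h+\omega}+4h/\omega^2\big).$$

## 6. Conformal Prediction with Covariate-Dependent Acquisition

Let $(X_i,Y_i)_{i\le n}$ be i.i.d. from $\mathcal D$, with $K$ possible labels. Assume that the covariate space has a countably generated $\sigma$-field. For a fixed score $s$, define

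$$T_\tau(x)=\{y:s(x,y)\le\tau\},\qquad M(\tau)=\Pr(Y\notin T_\tau(X)),\qquad\sigma(\tau)=\mathbb E|T_\tau(X)|/K.$$

A procedure sees all covariates, queries labels adaptively, and outputs a threshold $\hat\tau$. It is *valid* if $\Pr(M(\hat\tau)>\alpha)\le\delta$ under every $\mathcal D$. It pays

$$\mathrm{Cost}=|Q|+\sum_{i\notin Q}|T_{\hat\tau}(X_i)|/K.$$

For split conformal prediction on the first $m$ examples, the expected cost is the objective $C(m)$ of Ilyas et al.

**Assumption 6.1.** There is a $\tau^*$ with $M(\tau^*)=\alpha$ at which $M$ and $\sigma$ are differentiable and $M'(\tau^*)<0<\sigma'(\tau^*)$.

This is implied by the monotone density ratio assumption of Ilyas et al. Define $\mathrm{Reg}=\mathbb E(\mathrm{Cost}-n\sigma(\tau^*))_+$ and

$$\theta=-\frac{M'(\tau^*)}{\sigma'(\tau^*)},\qquad p(x)=\Pr(Y\notin T_{\tau^*}(x)\mid X=x),\qquad a_\tau(x)=1-\frac{|T_\tau(x)|}{K}.$$

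Write $a=a_{\tau^*}$, $v=p(1-p)$ and $\nu=\mathbb E\sqrt{v(X)a(X)}$.

**Theorem 6.2.** *Let $n\to\infty$ and $\delta=\delta_n\to0$, with $\delta_n\ge e^{-\sqrt n}$. For $\mathcal D$ satisfying Assumption 6.1, put*

$$w=(n^2L)^{1/3},\qquad\gamma(\mathcal D)=3\Big(\frac{\nu^2}{2\theta^2}\Big)^{1/3}.$$

*(a) Every sequence of valid procedures has $\liminf\mathrm{Reg}/w\ge\gamma(\mathcal D)$.*

*(b) Algorithm 2 (Appendix B) is valid, makes one pass over the stream, and has $\mathrm{Reg}/w\to\gamma(\mathcal D)$ at every such $\mathcal D$.*

Algorithm 2 queries at a rate proportional to an estimate of $\sqrt{v(x)/a(x)}$. For comparison, optimizing the number of uniform labels under a Hoeffding bonus gives the same formula with $\mathbb Ea(X)/4$ in place of $\nu^2$. By Cauchy–Schwarz, $\nu^2\le\alpha(1-\alpha)\mathbb Ea(X)$, and $\nu$ is much smaller when the covariates predict miscoverage well.

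## A. Proofs for Sections 4 and 5

We use four standard facts.

- **(F1)** If $g$ has bounded entries and bounded total variation, summation by parts gives $|\sum_ig_ix_i|\le C\|x\|$. For unimodal $\pi\in[b,1]^n$ and monotone $f\in[0,1]^n$, this applies to $\pi$, $1-\pi$, $b(1-2f)/\pi$ and $bf^2/\pi$.
- **(F2)** On each of its level sets, $\mathrm{iso}(x)$ equals the average of $x$. Its cumulative sums form the greatest convex minorant of those of $x$ (Robertson et al., 1988). Hence $\|\mathrm{iso}(x)-\mathrm{iso}(y)\|\le\|x-y\|$ (Marshall's lemma).
- **(F3)** For independent centered $x_i$, Doob's inequality gives $\mathbb E\|x\|^2\le4\sum_i\mathbb Ex_i^2$.
- **(F4)** A sum of independent Bernoulli variables with mean $\mu$ is at least $\lfloor\mu\rfloor$ with probability at least $1/2$ (Jogdeo and Samuels, 1968).

Theorem 4.2(a) and (b) hold for bounded $n$ after enlarging $C$, so we take $n$ large in terms of $\alpha$.

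### A.1. Proof of Lemma 5.1

Let $\Phi(\pi)=\sum_i(1-\pi_i)p_i+W$. The function $\sqrt V$ is the Euclidean norm of a vector of nonnegative convex functions of $\pi$, so $\Phi$ is convex. Also $\Phi(\mathbf 1)\le\sqrt{16.5\,n\ell}\le k/2$. Hence strong duality holds, with an optimal multiplier $\mu\ge0$. Averaging an optimal solution over the level sets of $p$ gives a plan.

If $\mu=0$, then $\pi\equiv b$ and $P_\ell=\sqrt{n\ell}$, so the plan is unimodal and the upper bound holds. Otherwise put $\theta=1/\mu$.

*Shape.* Let $\lambda=\sqrt{2\ell/V}$ at the plan. By the first-order conditions, $\pi_i$ minimizes $(\theta-p_i)x+\lambda v_i/(2x)$ over $x\in[b,1]$. So $\pi_i$ is $\sqrt{\lambda v_i/(2a_i)}$ clipped to $[b,1]$ if $p_i<\theta$. It is $1$ if $p_i\ge\theta$, except possibly on a last level set with $p_i=\theta=1$. The function $x(1-x)/(\theta-x)$ is increasing on $[0,\theta)$ if $\theta\le1$, and quasi-concave on $[0,1]$ if $\theta>1$. In all cases $\pi$ is unimodal.

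*Upper bound.* We have $\theta P_\ell=\min_\pi[\theta\sum_i\pi_i+\Phi(\pi)-k]$ over $\pi\in[b,1]^n$. Taking $\pi=\mathbf 1$ gives $0\le\theta n-k/2$, so $\theta\ge\alpha/2$.

Now take $\pi_i=1$ if $a_i=0$, and otherwise take $t\sqrt{v_i/a_i}$ clipped to $[b,1]$. Then $\sum_ia_i\pi_i\le tS_\theta+\theta nb$ and $V\le8.25\,n+S_\theta/t$. The equality case of (1), with $t$ optimized by (2), gives

$$P_\ell\le\frac{H_\theta+3(\ell S_\theta^2/2)^{1/3}}{\theta}+C\sqrt{n\ell}.$$

For $\theta>2$, we have $H_\theta=H_2\ge0$, $S_\theta^2\le(\theta-1)S_2^2$ and $(\theta-1)^{1/3}/\theta\le1/2$. The fraction is then at most its value at $\theta=2$. In every case it is at most $\mathcal C_\ell$.

*Lower bound.* For feasible $\pi$ and any $\theta$, (1) gives $\theta\sum_i\pi_i\ge H_\theta+m+W$, where $m=\sum_ia_i\pi_i$. Cauchy–Schwarz gives $mV\ge S_\theta^2$. Now apply (2). $\square$

### A.2. Proof of Lemma 5.2

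Since $f$ is nondecreasing, $\sum_i\min\{f_i,\theta\}=\min_{0\le j\le n}[\sum_{i\le j}f_i+(n-j)\theta]$. The same holds for $p$, so $H_\theta(f)\ge H_\theta(p)-d$. Apply (1) to $f$ at the value $\theta^*\le1$ belonging to $p$. Every $\pi$ feasible for $(f,\ell)$ then satisfies

$$W\le\Big(\sum_i\pi_i-\mathrm{OPT}(p)\Big)_++d.\tag{4}$$

So the second claim follows from the first.

Let $\pi^*$ be a plan for $(p,h)$, with values $V^*$ and $W^*$. By Lemma 5.1 and (4), it costs at most $\mathcal C_h(p)+C\sqrt{nh}$, and $W^*\le\Gamma_h(p)+C\sqrt{nh}$.

Put $\pi'=\max\{\pi^*,b\}$ with $b=\sqrt{\ell/n}$. This vector is unimodal and costs at most $\sqrt{n\ell}$ more. We evaluate it for $(f,\ell)$. Since $f_i(1-f_i)\le v_i+(f_i-p_i)(1-2p_i)$, (F1) gives $V\le V^*+Cd/b$. Hence

$$W\le\sqrt{\ell/h}\,W^*+C\big(d\sqrt{n\ell}\big)^{1/2}\le\sqrt{\ell/h}\,W^*+C(d+\sqrt{n\ell}).$$

Also $\sum_i(1-\pi'_i)f_i\le k-W^*+Cd$ by (F1). So $\pi'$ violates the constraint by at most

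$$t=(\sqrt{\ell/h}-1)W^*+C(d+\sqrt{n\ell}).$$

The vector $\mathbf 1$ satisfies the constraint with margin $k/2$. By convexity, mixing $\pi'$ with $\mathbf 1$ at weight $\min\{1,2t/k\}$ restores feasibility. This costs at most $2t/\alpha$. $\square$

### A.3. Proofs of Theorems 4.1 and 4.2(a)

*Proof of Theorem 4.1.* Condition on the partition and on the blocks processed before $I_j$. Since $V\ge8n$, we have $\lambda\le b/2$ and $|\lambda D_i|\le1/2$. Also $\mathbb ED_i=z_i-f_i$. Using $(1-x)e^x\le1$,

$$\mathbb E\prod_{i\in I_j}(1-\lambda D_i)e^{\lambda(z_i-f_i)}\le1.$$

Let $R_j=\sum_{i\in I_j}(1-\xi_i)z_i$. The product equals $\exp(\lambda(R_j-U_j)+L_j)$, so $\Pr(R_j>U_j)\le e^{-L_j}$. These probabilities sum to less than $\delta$. When $\sum_jR_j\le U$, the repair step leaves at most $k$ errors. $\square$

*Proof of Theorem 4.2(a).* By (3), replacing $L$ with $L_0$ when $L<L_0$ affects only $C$. So assume $L\ge L_0$. Write $[Z]_2=(\mathbb EZ^2)^{1/2}$, $\Gamma=\Gamma_L(p)$, and

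$$d_0=\|\mathrm{iso}(z)-p\|,\qquad B=\Gamma+\sqrt{nL}+d_0.$$

Since $L\le\sqrt n$, we have $1\le J\le\log_2n$ and $\ell_J\ge\ell_{\max}/4$. The expected number of unassigned items is $n\rho_J=nL_J/\ell_J\le C\sqrt{nL}$.

**Step 1: One block.** Let $\eta_j=\|\tilde z-z\|$ at the start of block $j$, and let

$$\zeta_j=\|\mathbf 1_{I_j}/\rho_j-\mathbf 1\|+\|z\mathbf 1_{I_j}/\rho_j-z\|,$$

with products taken coordinatewise. Put $\chi_j=\eta_j+\zeta_j$ and $A_j=[W+\chi_j]_2$, where $W$ is the width of the block's plan. By (F3) and $W\ge4\sqrt{n\ell_j}$,

$$[\zeta_j]_2\le4\sqrt{n/\rho_j}\le A_j/\sqrt{L_j}.$$

By (F2), $\|f-p\|\le\eta_j+d_0$. Lemma 5.2 with $h=L$ then gives

$$A_j\le C\big(\sqrt{\ell_j/L}\,B+[\eta_j]_2\big).\tag{5}$$

Drop the index $j$ from $I,\rho,\ell,\zeta,\chi$. Any coefficient that is constant on the level sets of $f$ has the same inner product with $\tilde z$ as with $f$, by (F2). Also $(z_i-f_i)^2=z_i(1-2f_i)+f_i^2$. Thus (F1) gives, on every outcome,

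$$\sum_I\pi_i\le\rho\big(P_\ell(f)+C\zeta\big),\qquad\sum_I(1-\pi_i)z_i\le\rho(k-W+C\chi),$$

$$\Sigma:=\sum_I\frac{(z_i-f_i)^2}{\pi_i}\le\rho\Big(V+\frac{C\chi}{b}\Big)\le\frac{C\rho^2(W+\chi)^2}{L_j}.$$

The last inequality uses $V=W^2/(2\ell)$ and $1/b=\sqrt{n\ell}/\ell\le W/\ell$.

Let $\mathcal H$ contain the partition and the earlier blocks, and put $G_j=U_j-R_j$. For $|x|\le1/2$, we have $-\log(1-x)\le x+x^2/2+|x|^3$. Using $\lambda V=2\ell/\lambda=W$ and $\lambda^2V/b=2\sqrt{n\ell}$,

$$\mathbb E[G_j\mid\mathcal H]\le\lambda\Big(\frac12+\frac\lambda b\Big)\Sigma+\frac{\rho\ell}{\lambda}\le\rho\big(W+2\sqrt{n\ell}+C\chi\big).$$

Moreover, $\mathrm{Var}(G_j\mid\mathcal H)\le4\Sigma$. Both $R_j$ and the number $|Q_j|$ of audit queries in the block have conditional variance at most $|I|$, and $\sqrt{\mathbb E|I|}\le\rho\sqrt{n\ell}$. Combining these bounds with Lemma 5.2,

$$\begin{aligned}
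\mathbb E\big(|Q_j|-\rho_j\mathcal C_L(p)\big)_+&\le C\rho_j\big((\sqrt{\ell_j/L}-1)\Gamma+\sqrt{n\ell_j}+[\eta_j]_2+d_0\big),\\
\mathbb E(U_j-\rho_jk)_+&\le C\rho_j\big(\sqrt{n\ell_j}+[\eta_j]_2+A_j/\sqrt{L_j}\big),\\
[(G_j)_+]_2&\le C\rho_jA_j.
\end{aligned}\tag{6}$$

**Step 2: Estimation errors contract.** The updated estimate satisfies $\|\tilde z-z\|\le2\|\hat z-z\|$, and

$$\hat z-z=(z\mathbf 1_I/\rho-z)+\mathbf 1_I(f+D-z)/\rho.$$

Apply (F3) to the second term, conditionally on $\mathcal H$. For $j\ge1$,

$$[\eta_{j-1}]_2\le2[\zeta_j]_2+\frac{4\sqrt{\mathbb E\Sigma}}{\rho_j}\le\frac{CA_j}{\sqrt{L_j}}\le C_1\Big(\frac{B}{\sqrt{\rho_jL}}+\frac{[\eta_j]_2}{\sqrt L}\Big),$$

where the last inequality is (5). The constant $C_1$ does not depend on $L_0$, and we choose $L_0\ge8C_1^2$.

In the first block, $\eta_J\le n\le C\sqrt{\ell_J/L}\,B$. So (5) gives $[\eta_{J-1}]_2\le C_2B/\sqrt{\rho_JL}$. Since $\rho_j=2\rho_{j+1}$ for $j\ge1$, downward induction gives

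$$[\eta_{j-1}]_2\le\max\{C_2,2C_1\}\,\frac{B}{\sqrt{\rho_jL}},\qquad1\le j\le J.\tag{7}$$

**Step 3: Sum over blocks.** For $j\ge1$, (5) and (7) show that each right side in (6) is at most $C\rho_j\sqrt{\ell_j/L}\,B$. Furthermore,

$$\sum_{j\ge1}\rho_j\sqrt{\ell_j/L}=\sum_{j\ge1}\sqrt{\rho_jL_j/L}\le CL^{-1/4}.$$

For $j=0$, we have $\ell_0\le L(1+CL^{-1/2})$, $[\eta_0]_2\le CL^{-1/4}B$ and $A_0\le CB$. Put $G=\sum_jG_j$ and $B'=L^{-1/4}\Gamma+\sqrt{nL}+d_0$. Since $\sum_j\rho_j\le1$,

$$\mathbb E\Big(\sum_j|Q_j|-\mathcal C_L(p)\Big)_++\mathbb E(U-k)_+\le CB',\qquad[G_+]_2\le CB.$$

**Step 4: Repair.** Suppose $G\le k/2$. While the repair step runs, more than $\sum_jR_j-(U-k)=k-G\ge k/2$ errors remain. Each query then finds an error with probability at least $\alpha/2$, so the expected cost is at most $(2/\alpha)((U-k)_++1)$.

If $G>k/2$, the cost is at most $n\le4nG_+^2/k^2$. This contributes at most $CB^2/n\le CB'$, because $\Gamma\le C(n^2L)^{1/3}$ and $d_0\le n$. The fixed-data bound follows.

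Finally, if $z\sim p$, then $\mathbb Ed_0\le\mathbb E\|z-p\|\le\sqrt n$ by (F2) and (F3). $\square$

### A.4. Proofs of the Lower Bounds

*Proof of Lemma 5.3.* The log-likelihood ratio of the transcript is $\Lambda=-\sum_{i\in Q}\log(1+\phi_i)$. For $|x|\le u$,

$$-\log(1+x)\le-x+\frac{x^2}{2(1-u)},\qquad|\log(1+x)|\le\frac{|x|}{1-u}.$$

Stop just before any query that would take $\mathcal I$ above $2(1-u)h$. Under $\Pr$, the stopped sum has compensator at most $h$, and its martingale part has second moment at most $4h$. Chebyshev's inequality gives $\Pr(\Lambda>h+\omega,\ \mathcal I\le2(1-u)h)\le4h/\omega^2$. Also $\Pr(E,\Lambda\le h+\omega)\le e^{h+\omega}\Pr'(E)$. $\square$

Under $z\sim q$, the unqueried errors remain independent Bernoulli$(q_i)$ variables given the transcript. Validity and (F4) therefore imply

$$\Pr_q\Big(\sum_{i\notin Q}q_i\ge k+1\Big)\le2\delta.\tag{8}$$

Write $\mathrm{sl}=k-\sum_{i\notin Q}p_i$ and $m(Q)=\sum_{i\in Q}a_i$. Then (1) reads

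$$\theta|Q|\ge H_\theta+m(Q)+\mathrm{sl}.\tag{9}$$

By (8) with $q=p$, we have $\mathrm{sl}>-1$ with probability at least $1-2\delta$. Taking $\theta=\theta^*$ gives $\mathbb E(\mathrm{OPT}-|Q|)_+\le2\delta n+1/\alpha$, as claimed in Section 3.1.

*Proof of Proposition 5.4.* Let $\theta$ attain $\mathcal C_{h'}(p)$. Put $S=S_\theta$ and $m_*=(h'S^2/2)^{1/3}$. By (9), it suffices to show that

$$m(Q)+\mathrm{sl}\ge3m_*-97\sqrt{nL}\tag{10}$$

outside an event of the stated probability. Discard the event $\mathrm{sl}\le-1$. Then (10) holds if $m_*\le32\sqrt{nL}$ or $m(Q)>3m_*$, so assume $m_*>32\sqrt{nL}$.

Set $b=\sqrt{L/n}$ and $u=16\sqrt{nL}/m_*<1/2$. Let $m_j=12^{j/N}m_*/4$ for $0\le j\le N$, so that $m_N=3m_*$. For each $j\ge1$, define

$$t_j^2=\frac{2(1-u)h}{m_j}=\frac{2(1-u)h'}{m_{j-1}},\qquad q_i=p_i+\big(t_j\sqrt{v_ia_i}-b\big)_+.$$

We have $t_j^2/b\le u/2$ and $a_i\le2$. Whenever $q_i>p_i$, it follows that $q_i-p_i\le t_j^2v_ia_i/b\le uv_i$. Thus $q$ is a profile, and Lemma 5.3 applies with

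$$\mathcal I=\sum_{i\in Q,\ v_i>0}\frac{(q_i-p_i)^2}{v_i}\le t_j^2\,m(Q).$$

As a function of $p_i$, the perturbation has slope at most $(9/8)t_j^2/b<1$ in absolute value. So $q_i$ is an increasing function of $p_i$.

By Lemma 5.3 and (8), outside an event of probability $2\delta e^{h+\omega}+4h/\omega^2$, the inequality $m(Q)\le m_j$ implies $\sum_{i\notin Q}q_i<k+1$. In that case

$$\mathrm{sl}\ge t_jS-t_j\sum_{i\in Q}\sqrt{v_ia_i}-nb-1\ge t_jS-3\sqrt{nL}.$$

Here we used $t_j\sum_{i\in Q}\sqrt{v_ia_i}\le t_j\sqrt{nm_j}/2\le\sqrt{nL}$. Since $S\sqrt{2h'/m_{j-1}}\le4m_*$, replacing the factor $1-u$ in $t_j$ by $1$ costs at most $4um_*=64\sqrt{nL}$. Hence

$$\mathrm{sl}\ge S\sqrt{2h'/m_{j-1}}-67\sqrt{nL}.$$

Take a union bound over $j$. If $m_{j-1}<m(Q)\le m_j$, then (10) follows from (2). If $m(Q)\le m_0$, use $j=1$ and $S\sqrt{2h'/m_0}=4m_*$. $\square$

*Proof of Theorem 4.2(b).* For $L<256$ the claim is trivial once $C\ge4$. Otherwise apply Proposition 5.4 with $N=\lceil L^{1/4}\rceil$, $\omega=L^{3/4}$ and $h=L-2\omega$. The exceptional probability and $\sqrt{L/h'}-1$ are both $O(L^{-1/4})$. By (3), $\Gamma_{h'}\ge(1-CL^{-1/4})\Gamma_L-C\sqrt{nL}$, and the claim follows. $\square$

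*Proof of Theorem 4.2(c).* Apply Proposition 5.4 with $N=1$, $h=10^{-4}L$ and $\omega=L/10$. Since $\delta\le1/10$, the exceptional probability is below $1/2$. With (3), this gives $\mathrm{Reg}\ge c\Gamma_L-C\sqrt{nL}$.

Next take $q_i=p_i+tv_i$ with $t=2\sqrt{h/n}\le1/2$. This is increasing in $p_i$, and $\mathcal I\le h$ on every transcript. Apply Lemma 5.3 with $u=1/2$ and the same $h$ and $\omega$, together with (8). With probability at least $1/2$,

$$\big(1+t(1-p_{\max})\big)\sum_{i\notin Q}p_i<k+1.$$

On this event $\mathrm{sl}\ge t(1-p_{\max})k/2-1\ge c\sqrt{nL}$ for large $n$. Using (9) at $\theta^*$ gives $\mathrm{Reg}\ge c\sqrt{nL}$. A suitable weighted average of the two lower bounds proves the claim. $\square$

## B. Proofs for Section 6

Constants may now depend on $\mathcal D$. We use the DKW inequality: the empirical distribution function of $N$ i.i.d. variables has uniform error above $t$ with probability at most $2e^{-2Nt^2}$ (Massart, 1990). Applied to each label, it gives

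$$\mathrm{Cost}=n\sigma(\hat\tau)+\sum_{i\in Q}a_{\hat\tau}(X_i)+\mathrm{Err},\qquad\mathbb E|\mathrm{Err}|=O(\sqrt n).\tag{11}$$

Note that $w/n=\sqrt{L/w}\le n^{-1/6}$.

### B.1. Proof of Theorem 6.2(a)

Assume $\gamma>0$ and fix $\epsilon\in(0,1/2)$. Let $A$ be the set of $x$ with $s(x,y)\in(\tau^*,\tau^*+\epsilon]$ for some $y$. Define

$$g=\mathbf 1_{A^c}\min\{\sqrt{a/v},1/\epsilon\},\qquad\nu_\epsilon=\mathbb E[g(X)v(X)],$$

with $0/0=0$. Then $\nu_\epsilon\uparrow\nu$ as $\epsilon\downarrow0$. Let $\mathcal D_t$ have density $1+tg(x)(\mathbf 1\{s(x,y)>\tau^*\}-p(x))$ with respect to $\mathcal D$. The covariate law is unchanged. Conditionally on the covariates, Lemma 5.3 applies with $u=t/\epsilon$ and

$$\mathcal I\le t^2m(Q),\qquad m(Q)=\sum_{i\in Q,\ X_i\notin A}a(X_i).$$

Put $B=n(\sigma(\hat\tau)-\sigma(\tau^*))$ and $F=\{\hat\tau\ge\tau^*,\ B\le\gamma w\}$. By validity, $\hat\tau\ge\tau^*$ with probability tending to one. On $F$ we have $\hat\tau-\tau^*=O(w/n)$, so $a_{\hat\tau}=a$ outside $A$ for large $n$. By (11), the excess cost is therefore at least $B-o_P(w)$ in general, and at least $B+m(Q)-o_P(w)$ on $F$. It remains to treat outcomes in $F$ with $m(Q)\le\gamma w$.

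For $1\le j\le\lceil\gamma/\epsilon\rceil$, let $m_j=j\epsilon w$ and $t_j=(1-\epsilon)\sqrt{2L/m_j}=\Theta(w/n)$. Uniformly on $F$, the miscoverage of $\hat\tau$ under $\mathcal D_{t_j}$ is

$$\alpha-\theta B/n+t_j\nu_\epsilon+o(w/n).$$

So for large $n$, validity implies that $E_j=F\cap\{\theta B\le nt_j\nu_\epsilon-\epsilon w\}$ has probability at most $\delta$ under $\mathcal D_{t_j}$. Lemma 5.3 with $h=(1-\epsilon)L$ and $\omega=\epsilon L/2$ gives

$$\Pr\big(E_j,\ m(Q)\le m_j\big)\le e^{-\epsilon L/2}+16/(\epsilon^2L)\to0.$$

Outside these finitely many events, take the smallest $j$ with $m(Q)\le m_j$. By (2),

$$B+m(Q)\ge m_j+\frac{nt_j\nu_\epsilon}{\theta}-\Big(1+\frac1\theta\Big)\epsilon w\ge\Big[3(1-\epsilon)\Big(\frac{\nu_\epsilon^2}{2\theta^2}\Big)^{1/3}-\Big(1+\frac1\theta\Big)\epsilon\Big]w.$$

Let $n\to\infty$ and then $\epsilon\to0$. $\square$

### B.2. Proof of Theorem 6.2(b)

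Fix nested partitions $\mathcal P_n$ of the covariate space that together generate its $\sigma$-field, with at most $\log n$ cells in $\mathcal P_n$. Put $\kappa=1/\log n$, $n_1=\lceil w/\sqrt L\rceil$ and $n_2=\lceil w\rceil$.

**Algorithm 2** Conformal Calibration with Optimal Acquisition

1. Label the first $n_1$ examples, and let $\hat M,\hat\sigma,\hat{\mathbb E}$ denote the empirical quantities of this pilot. Put
$$\tau(r)=\inf\{\tau:\hat M(\tau)\le\alpha-r\},\qquad\hat\theta=\frac{\kappa}{\hat\sigma(\tau(\kappa))-\hat\sigma(\tau(0))}.$$
Let $f(x)$ and $\hat a(x)$ be the pilot averages of $\mathbf 1\{s(X,Y)>\tau(0)\}$ and $a_{\tau(0)}(X)$ in the cell of $x$. Both are zero in empty cells. Put $\hat v=f(1-f)$.
2. Set
$$\hat\nu=\hat{\mathbb E}\sqrt{(\hat v+\kappa)(\hat a+\kappa)},\qquad m=w\Big(\frac{\hat\nu^2}{2\hat\theta^2}\Big)^{1/3},\qquad\pi(x)=\frac{m}{n\hat\nu}\sqrt{\frac{\hat v(x)+\kappa}{\hat a(x)+\kappa}},$$
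$$\lambda=\frac{L}{m\hat\theta},\qquad r=\frac{2m\hat\theta}{n},\qquad\tau_1=\tau\Big(r+\frac{w}{n\log L}\Big).$$
Output $+\infty$ unless $n_1+n_2\le n$, these quantities are well defined, and $\pi\le1$ and $\lambda(1+1/\pi)\le1/2$ everywhere.
3. For $n_1<i\le n-n_2$, query $Y_i$ if an independent $\xi_i\sim\mathrm{Bernoulli}(\pi(X_i))$ equals $1$. With $z_i=\mathbf 1\{s(X_i,Y_i)>\tau_1\}$, put $\hat z_i=f(X_i)+\xi_i(z_i-f(X_i))/\pi(X_i)$. If $\prod_i(1+\lambda(\alpha-\hat z_i))\ge2/\delta$, output $\tau_1$.
4. Otherwise label the last $n_2$ examples. Let $\tau_2$ be their empirical score quantile at level $1-\alpha+\sqrt{\log(4/\delta)/(2n_2)}$, or $+\infty$ if this level exceeds one. Output $\max\{\tau_1,\tau_2\}$.

**Step 1: Validity.** Given the pilot, if $M(\tau_1)>\alpha$, the factors in line 3 are independent and positive with mean at most one. The test then accepts with probability at most $\delta/2$. By DKW, $\Pr(M(\tau_2)>\alpha)\le\delta/2$.

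**Step 2: Accuracy of the pilot.** Consider the events $\{X\in A,\ s(X,Y)\le\tau\}$ and $\{X\in A,\ s(X,y)\le\tau\}$, over all cells $A$, labels $y$ and thresholds $\tau$. Let $\mathcal E$ be the event that all their pilot frequencies are accurate to within $n^{-1/4}$. Since $n_1\ge n^{7/12}$, DKW gives $\Pr(\mathcal E^c)=o(1/n)$. The cost never exceeds $n$, so we may work on $\mathcal E$. All estimates below are uniform on it.

Let $\Delta=\sup_\tau|\hat M(\tau)-M(\tau)|$. Monotonicity and Assumption 6.1 give, as $x\downarrow0$,

$$\tau(x)-\tau^*=x/|M'(\tau^*)|+o(x)+O(\Delta).\tag{12}$$

Hence $\hat\theta\to\theta$, and both $\tau(0)$ and $\tau_1$ lie within $O(n^{-1/6})$ of $\tau^*$.

It follows that $f$ and $\hat a$ are within $o(1)$, in $L^1(\mathcal D)$, of $\mathbb E[p\mid\mathcal P_n]$ and $\mathbb E[a\mid\mathcal P_n]$. Martingale convergence gives $\hat\nu\to\nu$, and so $m/w\to\gamma/3$.

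Now take any weight that is constant on cells and at most polylogarithmic in $n$. The weighted pilot averages at $\tau(0)$ differ from the corresponding population averages at $\tau_1$ by $O(n^{-1/7})$. Since $\hat\nu\ge\kappa$, conditionally on the pilot we obtain

$$n\,\mathbb E[\pi a_{\tau_1}]\le(1+O(n^{-1/8}))\,m,\qquad\mathbb E\Big[\frac{(z-f)^2}{\pi}\Big]\le(1+O(n^{-1/8}))\frac{n\hat\nu^2}{m}.\tag{13}$$

The definitions also give

$$n\lambda r=\frac{n^2\lambda^2\hat\nu^2}{m}=2L,\qquad\lambda w\ge cL.$$

Each of $\pi$, $\lambda/\pi$ and $n\lambda^2/L$ is $O(n^{-1/8})$. In particular, the conditions in line 2 hold for large $n$.

**Step 3: The test accepts.** By DKW, $\mathbb E\Delta\le Cn_1^{-1/2}\le CL^{-1/4}w/n$. So with probability tending to one,

$$\alpha-M(\tau_1)\ge r+\frac{w}{2n\log L}.$$

Condition on such a pilot. Line 3 uses $n(1-O(n^{-1/6}))$ examples. By $\log(1+x)\ge x-x^2/2-|x|^3$ for $|x|\le1/2$ and by (13), the logarithm of the product has mean at least

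$$2L+\frac{cL}{\log L}-L-O(Ln^{-1/8}).$$

Its variance is $O(L)$. By Chebyshev's inequality, it exceeds $L+\log2$ with probability tending to one.

**Step 4: Cost.** In both branches $\hat\tau\ge\tau_1$, so $a_{\hat\tau}\le a_{\tau_1}$. We bound the terms of (11). The pilot costs $o(w)$. By (13), the queries in line 3 contribute at most $(\gamma/3+o(1))w$ in expectation. By (12), on $\mathcal E$,

$$n\big(\sigma(\tau_1)-\sigma(\tau^*)\big)_+\le(1+o(1))\frac{nr}{\theta}+O\Big(\frac{w}{\log L}+n\Delta\Big),$$

which contributes at most $(2\gamma/3+o(1))w$ in expectation.

Line 4 adds at most $n_2+n(\sigma(\tau_2)-\sigma(\tau^*))_+$. This has expectation $O(w)$ by DKW and Assumption 6.1. It is independent of the event that line 4 is reached, which has probability $o(1)$. Therefore $\mathrm{Reg}\le(\gamma+o(1))w$, and part (a) gives the limit. $\square$

## C. Limitations and Future Work

The leading constants are sharp only as $\delta\to0$. At fixed $\delta$, we prove optimality for PAC labeling up to a constant factor, under the conditions of Theorem 4.2(a) and (c). Our constants depend on $\alpha$, so the results do not settle the regime in which $\alpha$ shrinks with $n$. Algorithm 1 competes with profiles that are monotone in one given ranking. Theorem 6.2 is asymptotic and concerns thresholds of a fixed score. We have not tuned the algorithms for moderate $n$ or evaluated them experimentally.
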